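# Learning Almost-Light RUMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Every Random Utility Model (RUM) on $n$ items is close, on all slates, to a mixture of $O(n)$ multinomial logits (MNLs). We ask when such an approximate representation makes a choice model learnable from observed choices.

Suppose that a choice model is within total variation distance $\eta$ of a mixture of $K$ MNLs on every slate. The goal is to predict every slate to within a fixed error $\epsilon<1/2$, where $\eta$ is sufficiently small in terms of $\epsilon$. Our main result is a threshold at $K=\Theta(1/\eta)$, with constants depending on $\epsilon$. Below it, two rounds of queries and time $n^{\mathrm{poly}(K,\log n)}$ suffice, with no assumption on the weights. Above it, for fixed $\eta$ and $K\le n^{o(1)}$, the optimal number of queries and the optimal running time are both $\exp(n^{\Theta(\eta)})$.

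As a consequence, we learn in quasi-polynomial time every mixed logit whose random effects have bounded third exponential moments, whatever their joint distribution.

## 1. Introduction

A choice model gives, for each slate of options, the distribution of the option that a random user selects. The best-studied choice models are the RUMs, in which each user ranks the items and selects the best available one. McFadden & Train (2000) proved that mixtures of MNLs approximate every RUM. Chierichetti et al. (2021) proved that RUMs are *light*: $O(n/\eta^2)$ components suffice for error $\eta$ on all slates.

Their construction samples complete rankings, whereas a platform usually sees one choice per user. Can the platform learn a light model from such choices? Two features of this question matter. First, a light representation is only approximate, so the learner cannot assume that its data come from a small mixture. Second, the data need not come from a RUM at all. On two transportation datasets, Chierichetti et al. (2021) found best-fitting RUMs supported on just 16 and 11 permutations, but these left an average error of about $0.03$.

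We therefore study *$(K,\eta)$-light* choice models: those within $\eta$ of a mixture of $K$ MNLs on every slate. The weights of the mixture are arbitrary, and so is the deviation from it.

To see the difficulty, consider an attractive item competing against a large crowd of unattractive ones. The crowd may win half of the time, while any few of its members win with probability far below $\eta$. Small slates then cannot reveal the outcome, however often they are shown. The learner has to show large slates, and it can afford only a tiny fraction of them.

**Our Results.** Fix a target error $\epsilon<1/2$, and let $\eta$ be at most a small constant depending on $\epsilon$. Constants in this summary may depend on $\epsilon$.

We give a two-round algorithm that learns every $(K,\eta)$-light model on all slates in time
$$\exp\big((K\,n^{\eta}\log n)^{O(1)}\big).$$
If $\eta K$ is below a small constant, the factor $n^\eta$ disappears (Theorem 1). In particular, arbitrary mixtures of polylogarithmically many MNLs can be learned in quasi-polynomial time. The algorithm outputs a predictor; it does not recover the components of the mixture.

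We then show that this form of the bound is necessary. If $\eta K$ and $\eta^2(n/K)^{\eta/5}$ both exceed a large constant, every algorithm needs
$$\exp\big(\Omega(\eta^2K\,(n/K)^{\eta/5})\big)$$
queries, even if each query returns an exact distribution (Theorem 9). Three consequences follow (Corollary 10).

- For fixed $\eta$, the complexity jumps from quasi-polynomial to $\exp(n^{\Theta(\eta)})$ at $K=\Theta(1/\eta)$, and stays there for $K\le n^{o(1)}$.
- For $\log n\le K\le\mathrm{polylog}\, n$, quasi-polynomial learning is possible exactly when $\eta=O(\log\log n/\log n)$.
- For fixed $\eta>0$, models within $\eta$ of a general RUM require $2^{\Omega(n)}$ queries. For exact RUMs, $2^{\widetilde O(\sqrt n)}$ queries suffice (Chierichetti et al., 2024).

The hard models are close to RUMs but need not be RUMs themselves, so our lower bound does not apply to exactly rational users.

Finally, the tolerance of the algorithm to approximation lets it handle continuous mixtures. We show that a mixed logit needs few components whenever a choice reveals little about the chooser (Theorem 11). This yields a quasi-polynomial-time learner for all mixed logits whose random effects have bounded third exponential moments (Corollary 12). An example is the normal mixed logit with arbitrary means, arbitrary correlations, and variances $O(\log\log n)$.

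Section 2 fixes the notation. Section 3 gives the algorithm and Section 4 the lower bound. Section 5 treats continuous mixtures, and Section 6 discusses related work.

## 2. Preliminaries

**Choice Models.** Let $n\ge2$. A *slate* is a non-empty subset of $[n]$. A *choice model* $C$ assigns to each slate $S$ a distribution $C_S$ on $S$. As in Chierichetti et al. (2021), we use the distance
$$\mathrm{dist}(C,C')=\max_S|C_S-C'_S|_{\mathrm{tv}}=\max_{S}\max_{E\subseteq S}|C_S(E)-C'_S(E)|.$$
For a function $f$ on items we write $f(A)=\sum_{i\in A}f(i)$. For a vector $x$ we write $f(x)=\sum_i x(i)f(i)$, and we identify sets with their indicator vectors.

**MNL Mixtures.** A mixture $M$ of $K$ MNLs has *types* $\theta\in[K]$, with probabilities $\alpha_\theta$ and weights $w_\theta:[n]\to(0,\infty)$. It is the choice model
$$M_S(E)=\sum_\theta\alpha_\theta\,\frac{w_\theta(E)}{w_\theta(S)}.$$
Every such mixture is a RUM. The *mass* of a set of types is the sum of their probabilities. A choice model $C$ is *$(K,\eta)$-light* if $\mathrm{dist}(C,M)\le\eta$ for some mixture $M$ of at most $K$ MNLs.

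**Learning.** A *query* to a slate $S$ returns an independent sample from $C_S$. An algorithm *$\epsilon$-learns* a class if, for each $C$ in the class, with probability at least $2/3$ it outputs a predictor $P$ with $\mathrm{dist}(C,P)\le\epsilon$. Given a slate $S$, the predictor computes $P_S$ without further queries. The parameters $n,K,\eta,\epsilon$ are known to the algorithm. Time bounds cover both training and each prediction.

**Inequalities.** We use the inequalities of Hoeffding, Bernstein, and McDiarmid, symmetrization, and the maximal inequality for finitely many Rademacher sums (see Boucheron et al., 2013). Also, for non-negative $a,b,a',b'$ with $a+b>0$ and $a'+b'>0$,
$$\left|\frac{a'}{a'+b'}-\frac a{a+b}\right|=\frac{|(a'-a)b'-(b'-b)a'|}{(a+b)(a'+b')}\le\frac{\max(|a'-a|,|b'-b|)}{a+b}.\tag{1}$$

## 3. An Efficient Learner

In this section we prove our upper bound.

**Theorem 1.** *There is an absolute constant $0<c<1$ such that the following holds. Let $0<\epsilon<1$ and $0\le\eta\le c\epsilon^4$. There is an algorithm that $\epsilon$-learns $(K,\eta)$-light choice models with two rounds of queries, in time*
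$$\exp\Big(\big(K\rho\,\epsilon^{-1}\log n\big)^{O(1)}\Big),\qquad\text{where }\rho=\begin{cases}1&\text{if }\eta K\le c\epsilon^4,\\ n^{\eta/\epsilon^4}&\text{otherwise.}\end{cases}$$

The first round queries all small slates. We use the answers only to decide which large sets of items are interchangeable. The second round queries one slate from each class of interchangeable slates.

To show that there are few classes, we split any slate into a small head and at most $L$ layers. In each layer, no single item matters to most types. We then replace the layers by standard sets of nearly the same weight. Each replacement may fail for a small mass of types, which is what limits $L$.

**Parameters.** Let $\delta=1/\lceil127/\epsilon\rceil$, and choose $c$ so that $c\epsilon^4\le\delta^4/400$ for all $\epsilon$. If $\eta K\le c\epsilon^4$, let $L=\lceil\log_2n\rceil$. Otherwise, let $L=\min(\lceil\log_2n\rceil,\lfloor\delta^4/(400\eta)\rfloor)\ge 1$. Set
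$$\beta=\frac{\delta^4}{200\min(K,L)},\qquad r=\lceil n^{1/L}\rceil.$$
In both cases $\eta\le\beta/2$ and $r\le2\rho^{O(1)}$. Next, set
$$s_1=\left\lceil\frac{K^3r}{\beta}\right\rceil,\quad k_1=\left\lceil\frac{2s_1L}{\delta}\right\rceil,\quad s_2=\left\lceil\frac{K^3k_1}{\beta\delta}\right\rceil,\quad k_2=\left\lceil\frac{4s_2}{\delta}\right\rceil,\quad\gamma=\frac{\beta}{15k_2},$$
$$N=\left\lceil3\gamma^{-2}\ln\frac{28Lk_2(n+1)^{3k_2}}{\delta}\right\rceil.$$
All these integers are at most $(K\rho\,\epsilon^{-1}\log n)^{O(1)}$. Note that $s_1\le s_2$, that $s_2+K\le3k_2$, and that $(3k_2)^2\le\beta N$.

Fix a mixture $M$ of at most $K$ MNLs with $\mathrm{dist}(C,M)\le\eta$; it is used only in the analysis. Let $Q$ bound the number of distinct slates queried. We query each of them $O(\beta^{-2}(n+\log Q))$ times and let $\widehat C_S$ be the empirical distribution. By Hoeffding's inequality and a union bound over events, with probability at least $5/6$,
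$$|\widehat C_S-M_S|_{\mathrm{tv}}\le\beta\quad\text{for every queried slate }S.\tag{2}$$
We assume (2) from now on. The first round queries all slates of size at most $3k_2$.

**Draws.** Let $u\ge N$ be an integer, called the *scale*, and let $|A|\le u$. A *draw* from $A$ equals each item of $A$ with probability $1/u$, and otherwise equals a blank $\perp$ of weight zero. For a type $\theta$, define
$$h_{\theta,A}(t)=\frac1u\sum_{i\in A}\big(1-e^{-tw_\theta(i)}\big),\qquad t\ge0.$$
This function is non-decreasing and concave, vanishes at $0$, and is at most $t\,w_\theta(A)/u$. If $X$ is the total $\theta$-weight of $k$ independent draws, counted with multiplicity, then
$$\mathrm E\,e^{-tX}=(1-h_{\theta,A}(t))^k.\tag{3}$$

**Removing Outliers.** Call $i\in U$ an *$s$-outlier of $U$ for $\theta$* if $h_{\theta,U}(1/w_\theta(i))\le1/(2s)$. An outlier for a single type may be invisible, since that type may have mass below $\beta$. We therefore look for outliers $K$ at a time.

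**Lemma 2.** *Let $u\ge N$, $|U|\le u$, and $s\in\{s_1,s_2\}$. From the first round one can compute, in time $n^{O(k_2)}$, a set $\mathrm{trim}_s(U)\subseteq U$ such that:*

*(i) $|U\setminus\mathrm{trim}_s(U)|\le K^3u/(\beta s)$;*

*(ii) the types for which $\mathrm{trim}_s(U)$ contains an $s$-outlier of $U$ have mass at most $10\beta$.*

*Proof.* Make $s$ independent draws from $U$. Let $Z$ be the set of items drawn, and let $X_\theta$ be their total $\theta$-weight with multiplicity. For non-empty $V\subseteq U$ with $|V|\le K$, define
$$\widehat p(V)=\mathrm E\,\widehat C_{V\cup Z}(V),\qquad p(V)=\sum_\theta\alpha_\theta\,\mathrm E\frac{w_\theta(V)}{w_\theta(V)+X_\theta}.$$
We can compute $\widehat p(V)$ by enumeration. The items drawn are distinct and avoid $V$, except with probability at most $(s+K)^2/u\le\beta$. Hence $|\widehat p(V)-p(V)|\le2\beta$ by (2).

Start from $U$. While the current set contains some $V$ with $\widehat p(V)>3\beta$, delete $V$. The draws in the definition of $\widehat p$ always come from the original $U$. Let $\mathrm{trim}_s(U)$ be the final set.

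For (i), a deleted set $V$ has $p(V)>\beta$, so the expectation belonging to some type $\theta$ exceeds $\beta$. Let $v$ be a heaviest item of $V$ for $\theta$, and let $m$ count the items of $U$ that are at least as heavy as $v$. If $B\sim\mathrm{Bin}(s,m/u)$ is the number of draws among these items, then
$$\beta<\mathrm E\frac K{K+B}\le K\,\mathrm E\frac1{1+B}\le\frac{Ku}{sm}.$$
Thus $m<Ku/(\beta s)$. For each type, at most $Ku/(\beta s)$ items $v$ have this property. The deleted sets are disjoint, so there are at most $K^2u/(\beta s)$ of them, and each has at most $K$ items.

For (ii), choose one remaining outlier for each type that has one, and let $V$ be the set chosen. If $V$ is non-empty, the stopping rule gives $p(V)\le5\beta$. If $i\in V$ is an outlier for $\theta$, then by (3),
$$\mathrm E\frac{w_\theta(V)}{w_\theta(V)+X_\theta}\ge\mathrm E\,e^{-X_\theta/w_\theta(i)}\ge\Big(1-\frac1{2s}\Big)^s\ge\frac12.$$
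So these types have mass at most $10\beta$. □

**Comparing Two Sets.** For $k\in\{k_1,k_2\}$ and $z\in([n]\cup\{\perp\})^{3k}$, consider the slate formed by the items of $z$. Let $\Psi_k(z)$ be the probability, under $\widehat C$, that its winner occurs among the first $k$ entries. If all entries are blank, let $\Psi_k(z)=1/3$.

A *test* is a function $\varphi:[n]\to[-1,1]$ of the form
$$\varphi(i)=\Psi_k(z_1,\dots,z_{j-1},i,z_{j+1},\dots,z_{3k})-\Psi_k(z_1,\dots,z_{j-1},\perp,z_{j+1},\dots,z_{3k}),$$
or the constant function $1$. There are at most $7k_2(n+1)^{3k_2}$ tests, and all are known after the first round. Sets $A,B$ of size at most $u$ are *similar at scale $u$* if $|\varphi(A)-\varphi(B)|\le5\gamma u$ for every test $\varphi$.

The tests only see averages over the population. The next lemma shows that they still control most individual types, because a suitable statistic is a sum of non-negative contributions, one from each type.

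**Lemma 3.** *Let $A,B$ be similar at scale $u\ge N$, and let $k\in\{k_1,k_2\}$. Outside a set of types of mass at most $27\beta/\delta^3$,*
$$\big|(1-h_{\theta,A}(t))^k-(1-h_{\theta,B}(t))^k\big|\le\delta\qquad\text{for all }t\ge0.$$

*Proof.* Let $\widehat T(A,B)=\mathrm E\,\Psi_k(z)$, where $z$ consists of $k$ draws from $A$ followed by $2k$ draws from $B$, all independent. Let $X,Y,Y'$ be the $\theta$-weights of the three blocks of $k$ draws. Define
$$T_\theta(A,B)=\mathrm E\frac X{X+Y+Y'},\qquad T=\sum_\theta\alpha_\theta T_\theta,$$
reading $0/0$ as $1/3$. Some item is repeated with probability at most $(3k)^2/u\le\beta$, so $|\widehat T-T|\le2\beta$. By symmetry, $T(A,A)=1/3$.

Replacing one draw from $A$ by a draw from $B$ changes $\mathrm E\,\Psi_k$ by at most $5\gamma=\beta/(3k_2)$. Therefore $\widehat T(A,B)+\widehat T(B,A)\le2\widehat T(A,A)+\beta$, which gives
$$T(A,B)+T(B,A)\le\tfrac23+9\beta.\tag{4}$$

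Now fix $\theta$, and let $F(t)=\mathrm E\,e^{-tX}$ and $G(t)=\mathrm E\,e^{-tY}$. Then
$$T_\theta(A,B)=-\int_0^\infty F'(t)\,G(t)^2\,dt+\tfrac13F(\infty)G(\infty)^2.$$
Consider the curve that goes straight from $(0,0)$ to $(F(\infty),G(\infty))$, and then follows $(F(t),G(t))$ to $(1,1)$ as $t$ decreases. Along this curve, $T_\theta(A,B)=\int G^2\,dF$ and $T_\theta(B,A)=\int F^2\,dG$. The identity
$$G^2dF+F^2dG=\tfrac12(F-G)^2\,d(F+G)+d\Big[\tfrac1{12}(F+G)^3-\tfrac14(F+G)(F-G)^2\Big]$$
gives
$$T_\theta(A,B)+T_\theta(B,A)=\tfrac23+\tfrac12\int(F-G)^2\,d(F+G).$$

Both coordinates are non-decreasing along the curve. Hence the last term is non-negative, and $F-G$ is a $1$-Lipschitz function of $F+G$ that vanishes at both ends. If $|F-G|$ exceeds $\delta$ anywhere, the last term is at least $\delta^3/3$. The claim follows from (3), (4), and Markov's inequality. □

Similar sets can still have very different weights, since one of them may contain a few enormous items. Trimming removes this obstacle.

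**Lemma 4.** *Let $A,B$ be similar at scale $u\ge N$, and let $B^\circ=\mathrm{trim}_{s_2}(B)$ at this scale. There are three sets of types, each of mass at most $27\beta/\delta^3$, such that every type $\theta$ outside them has the following property. If $W>0$ and $w_\theta(i)\le2s_1W/u$ for all $i\in A$, then*
$$|w_\theta(B^\circ)-w_\theta(A)|\le20\delta\,\big(w_\theta(A)+W/L\big).$$

*Proof.* Exclude the types in Lemma 3 for $k_1$ and for $k_2$, and those in Lemma 2(ii) for $B$. Fix any other type and drop it from the notation. Let $\mu=w(A)/u$ and $\nu=\mu+W/(Lu)$. For $k\in\{k_1,k_2\}$ and a set $D$, define the truncated mean
$$m_k(D)=k\nu\,h_D\Big(\frac1{k\nu}\Big)=\frac1u\sum_{i\in D}k\nu\big(1-e^{-w(i)/(k\nu)}\big).$$
The term of item $i$ is at most $\min(w(i),k\nu)$. It is at least $(1-\delta)w(i)$ when $w(i)\le\delta k\nu$. Items of $A$ have weight at most $2s_1L\nu\le\delta k_1\nu$, so $(1-\delta)\mu\le m_k(A)\le\mu$.

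Put $x=m_k(A)/\nu\in[0,1]$ and $y=m_k(B)/\nu\in[0,k]$. Lemma 3 gives $|(1-x/k)^k-(1-y/k)^k|\le\delta$. The function $z\mapsto(1-z/k)^k$ is decreasing on $[0,k]$. As $k\ge4$, its slope on $[0,2]$ is at most $-1/16$. Since $\delta<1/16$, we get $y\le2$ and $|x-y|\le16\delta$. Thus, for both values of $k$,
$$m_k(B)\le2\nu,\qquad|m_k(B)-\mu|\le17\delta\nu.\tag{5}$$

For the lower bound, Lemma 2(i) and (5) give
$$\frac{w(B^\circ)}u\ge m_{k_1}(B^\circ)\ge m_{k_1}(B)-k_1\nu\,\frac{K^3}{\beta s_2}\ge\mu-18\delta\nu.$$

For the upper bound, suppose that some $i\in B^\circ$ has $w(i)>\delta k_2\nu$. By monotonicity, concavity, and (5),
$$h_B\Big(\frac1{w(i)}\Big)\le\frac1\delta\,h_B\Big(\frac1{k_2\nu}\Big)\le\frac2{\delta k_2}\le\frac1{2s_2}.$$
Then $i$ is an $s_2$-outlier of $B$, which we excluded. So all items of $B^\circ$ have weight at most $\delta k_2\nu$, and
$$(1-\delta)\,\frac{w(B^\circ)}u\le m_{k_2}(B)\le\mu+17\delta\nu.$$
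It follows that $w(B^\circ)/u\le\mu+20\delta\nu$. □

**Layers.** Given a slate $S$, let $U_1=S$. As long as $|U_\ell|>N$, set
$$u_\ell=|U_\ell|,\qquad A_\ell=\mathrm{trim}_{s_1}(U_\ell)\ \text{ at scale }u_\ell,\qquad U_{\ell+1}=U_\ell\setminus A_\ell.$$
By Lemma 2(i), $|U_{\ell+1}|\le|U_\ell|/r$. This partitions $S$ into $\lambda\le L$ *layers* $A_1,\dots,A_\lambda$ and a *head* $H=U_{\lambda+1}$ of size at most $N$.

We have $h_{\theta,U_\ell}(t)\le t\,w_\theta(S)/u_\ell$. So Lemma 2(ii) shows that, for each $\ell$, outside a set of types of mass at most $10\beta$,
$$w_\theta(i)\le2s_1\,w_\theta(S)/u_\ell\qquad\text{for all }i\in A_\ell.\tag{6}$$

**Signatures.** An event $E\subseteq S$ cuts each layer into two pieces. We describe the head exactly, and each piece by a short list of draws. Formally, a *signature* consists of:

- sets $H'\subseteq H\subseteq[n]$ with $|H|\le N$;
- integers $u_1,\dots,u_\lambda\in(N,n]$, with $0\le\lambda\le L$;
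- for each $j=(\ell,b)\in[\lambda]\times\{0,1\}$, a list of $N$ elements of $[n]\cup\{\perp\}$.

There are $\exp(O(LN\log n))$ signatures. For $j=(\ell,b)$, write $u_j=u_\ell$. Let $y_j(\varphi)$ be $u_j$ times the average of $\varphi$ over the $j$th list, where $\varphi(\perp)=0$. Vectors $(x_j)$ are *$\tau$-close* to the signature if $|\varphi(x_j)-y_j(\varphi)|\le\tau u_j$ for every $j$ and every test $\varphi$.

Suppose that $S$ has the same head and the same scales as the signature. A vector $e\in[0,1]^S$ *$\tau$-fits* the signature if it agrees with the indicator of $H'$ on $H$, and the vectors
$$x_{\ell,1}=e\cdot\mathbf 1_{A_\ell},\qquad x_{\ell,0}=(1-e)\cdot\mathbf 1_{A_\ell}$$
are $\tau$-close to it. Every $E\subseteq S$ $\gamma$-fits some signature. Indeed, by Hoeffding's inequality and the choice of $N$, lists of $N$ independent draws from the pieces work with positive probability.

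**The Second Round.** For each signature, use linear programming to look for non-negative vectors $(x_j)$ that are $\gamma$-close to it, vanish on $H$, and satisfy
$$\sum_jx_j(i)\le1\ \text{ for all }i,\qquad\sum_ix_j(i)\le u_j\ \text{ for all }j.\tag{7}$$
If they exist, call the signature *feasible*. In that case, assign each item $i$ independently to at most one set $B_j$, choosing $B_j$ with probability $x_j(i)$.

Each $\varphi(B_j)$ has variance at most $u_j$. By Bernstein's inequality, it deviates from $\varphi(x_j)$ by more than $\gamma u_j$ with probability at most $2e^{-\gamma^2N/3}$. So for any non-negative vectors satisfying (7), with probability at least $1-\delta$,
$$|\varphi(B_j)-\varphi(x_j)|\le\gamma u_j\qquad\text{for all }j\text{ and all tests }\varphi.\tag{8}$$

Repeat the rounding until (8) holds. With probability at least $5/6$, $O(LN\log n)$ attempts per signature suffice for all signatures. Since the constant $1$ is a test, we can then discard at most $\gamma u_j$ items from $B_j$ to get $|B_j|\le u_j$. The resulting sets are disjoint, avoid $H$, and are $3\gamma$-close to the signature.

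Let $B_j^\circ=\mathrm{trim}_{s_2}(B_j)$ at scale $u_j$, and let
$$\widetilde S=H\cup\bigcup_jB_j^\circ,\qquad\widetilde E=H'\cup\bigcup_\ell B^\circ_{\ell,1}.$$
Query $\widetilde S$, and record $v=\widehat C_{\widetilde S}(\widetilde E)$ as the *value* of the signature. If $\widetilde S$ is empty, record $v=0$.

**Lemma 5.** *Let $S$ be a slate. If $E\subseteq S$ $2\gamma$-fits a feasible signature of value $v$, then $|v-M_S(E)|\le62\delta$.*

*Proof.* Let $A_{\ell,1}=A_\ell\cap E$ and $A_{\ell,0}=A_\ell\setminus E$. For each $j=(\ell,b)$, the sets $A_j$ and $B_j$ are similar at scale $u_j$.

Call a type *bad* if it is excluded in (6) for some $\ell$, or in Lemma 4 for some $j$. The bad types form a union of at most $7L$ sets, each of mass at most $27\beta/\delta^3$. In particular, each bad type has mass at most $27\beta/\delta^3$, and there are at most $K$ types. The bad mass is therefore at most
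$$\min(7L,K)\cdot27\beta/\delta^3\le\delta.$$

For every other type, apply Lemma 4 with $W=w_\theta(S)$ and sum over the at most $2L$ pieces:
$$\sum_j|w_\theta(B_j^\circ)-w_\theta(A_j)|\le60\delta\,w_\theta(S).$$
As $60\delta<1$, the set $\widetilde S$ is non-empty. By (1), the ratios $w_\theta(\widetilde E)/w_\theta(\widetilde S)$ and $w_\theta(E)/w_\theta(S)$ differ by at most $60\delta$. Averaging over the types and using (2) gives $|v-M_S(E)|\le60\delta+\delta+\beta\le62\delta$. □

It remains to turn these estimates of events into a distribution.

*Proof of Theorem 1.* Given $S$, compute its layers. For each signature with the same head and scales, the vectors $e\in[0,1]^S$ that $\gamma$-fit it form an explicit polytope. If this polytope is non-empty, then the signature is feasible, and so it has a value $v$. The predictor returns any distribution $p$ on $S$ such that
$$|\langle e,p\rangle-v|\le63\delta\tag{9}$$
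for every such signature and every $e$ in its polytope.

We first show that $p=M_S$ satisfies (9). Round $e$ to a set $E$, including each item $i$ independently with probability $e(i)$. By (8), $E$ $2\gamma$-fits the signature with probability at least $1-\delta$. Since $\mathrm E[M_S(E)]=\langle e,M_S\rangle$, Lemma 5 gives (9).

Now let $p$ be any solution. Every $E\subseteq S$ lies in one of the polytopes, so $|p(E)-M_S(E)|\le126\delta$. Hence $|p-C_S|_{\mathrm{tv}}\le126\delta+\eta\le\epsilon$. This holds for all slates at once, provided that (2) holds and all the roundings succeed. That event has probability at least $2/3$.

Finally, (9) bounds the maximum and the minimum of a linear function over each polytope. Dualizing these inner programs turns (9) into a single linear program. Its size, and the cost of every other step, is $\exp(O(LN\log n))$. □

## 4. A Lower Bound on the Number of Queries

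In this section we show that the factors $K$ and $n^{\Omega(\eta)}$ in the exponent are necessary once $\eta K$ is large.

We divide the population among $\Theta(1/\eta)$ levels. The users of each level care about items of a different magnitude, and their tastes depend on a hidden coloring of those items. In any one slate, only two levels have the right magnitude for their colors to matter. Their mass is small enough to be concealed by an error of $\eta$. A slate chosen with knowledge of the coloring, however, affects all levels together.

Throughout this section $0<\eta\le1/2$ and $L=\lceil4/\eta\rceil$. The integers $q\ge2$, $g\ge1$, and $R\ge16q^6/\eta^2$ will be chosen later, subject to $gLR^L<n$. Let $m=gL$.

**Definition 6 (Colored Mixture).** *For each level $\ell\in[L]$, take $g$ groups of $R^\ell$ items, and let $b(i)=R^{-\ell}$ for the items in them. All $m$ groups are disjoint. Let $O\neq\varnothing$ be the set of remaining items, and let $\sigma:[n]\setminus O\to[q]$ be a coloring.*

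*The mixture $M^\sigma$ is uniform over the types $(G,\chi)$, where $G$ is a group and $\chi\in[q]$. Type $(G,\chi)$ gives weight $1$ to each item of $O$, and weight*
$$\frac{b(i)}m+q^3\,b(i)\,\mathbf 1[i\in G,\ \sigma(i)=\chi]$$
*to each other item $i$. The mixture $M^0$ is uniform over $m$ types, one for each group $G$. The weights of type $G$ are the averages over $\chi$ of the weights of $(G,\chi)$.*

Note that $M^0$ does not depend on $\sigma$. From now on, $\sigma$ is uniformly random. We first show that a fixed slate is very unlikely to distinguish the two mixtures.

**Lemma 7.** *For every slate $S$,*
$$\Pr_\sigma\big[\,|M^\sigma_S-M^0_S|_{\mathrm{tv}}>\eta\,\big]\le\exp\Big(-\frac{\eta^2mR}{8q^4}\Big).$$

*Proof.* Let $x_G=b(S\cap G)$ and $W=|S\cap O|+\frac1m\sum_Gx_G>0$, so that $\sum_Gx_G\le mW$. Type $G$ gives $S$ the total weight $Z_G=W+q^2x_G$. Type $(G,\chi)$ gives it the total weight $Z_G+\Delta_{G,\chi}$, where
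$$\Delta_{G,\chi}=q^3\sum_{i\in S\cap G}b(i)\Big(\mathbf 1[\sigma(i)=\chi]-\frac1q\Big).$$
Let $p_G$ and $p_{G,\chi}$ be the winner distributions of these types on $S$. Then $p_G=\frac1q\sum_\chi(1+\Delta_{G,\chi}/Z_G)\,p_{G,\chi}$, and therefore
$$d_G:=\Big|p_G-\frac1q\sum_\chi p_{G,\chi}\Big|_{\mathrm{tv}}\le\min\Big(1,\ \frac1{2qW}\sum_\chi|\Delta_{G,\chi}|\Big).$$
The distance in the statement is at most $\frac1m\sum_Gd_G$.

Call level $\ell$ *coarse* if $R^{-\ell}\ge RW$, and *fine* if $R^{-\ell}\le W/R$. At most two levels are neither, and they contribute at most $2/L\le\eta/2$.

A coarse group that meets $S$ has $x_G\ge RW$, so there are at most $m/R$ such groups. A group that misses $S$ has $d_G=0$. Thus the coarse levels contribute at most $1/R\le\eta/8$.

The fine levels contribute at most
$$Y=\frac1{2qmW}\sum_{G\text{ fine}}\sum_\chi|\Delta_{G,\chi}|.$$
For a fine group, a variance bound gives $\mathrm E|\Delta_{G,\chi}|\le q^3\sqrt{x_GW/R}$. By Cauchy–Schwarz, $\mathrm E\,Y\le q^3/(2\sqrt R)\le\eta/8$.

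The variable $Y$ depends only on the colors of the items of $S$ in fine groups. Recoloring one such item $i$ changes $Y$ by at most $q^2b(i)/(mW)$. The squares of these bounds sum to at most $q^4/(mR)$. McDiarmid's inequality now gives $\Pr[Y>3\eta/8]\le\exp(-\eta^2mR/(8q^4))$. □

Next we show that some slate does distinguish them.

**Lemma 8.** $\mathrm E_\sigma[1-\mathrm{dist}(M^\sigma,M^0)]\le5/q$.

*Proof.* Fix $o\in O$ and let $S=\{o\}\cup\sigma^{-1}(1)$. With the notation of the previous proof, $\mathrm E\,x_G=1/q$ and $\mathrm{Var}\,x_G\le1/(qR)$.

In $M^\sigma$, each type with $\chi\ne1$ selects $o$ with probability $1/W\ge1-\frac1m\sum_Gx_G$. Hence $\mathrm E\,M^\sigma_S(o)\ge1-2/q$.

In $M^0$, type $G$ selects $o$ with probability at most $2/q$ whenever $x_G\ge1/(2q)$. By Chebyshev's inequality, this condition fails with probability at most $4q/R\le1/q$. Hence $\mathrm E\,M^0_S(o)\le3/q$. □

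We now combine the two lemmas.

**Theorem 9.** *For each $0<\epsilon<1/2$ there is a constant $a=a(\epsilon)$ such that the following holds. Suppose that $0<\eta\le\epsilon$, $\eta K\ge a$, and $\eta^2(n/K)^{\eta/5}\ge a$. Then every algorithm that $\epsilon$-learns $(K,\eta)$-light choice models needs at least*
$$\frac15\exp\Big(\frac{\eta^2K\,(n/K)^{\eta/5}}a\Big)$$
*queries. This holds for fully adaptive algorithms, even if a query to $S$ returns $C_S$ exactly.*

*Proof.* Let $q=\lceil50/(1-2\epsilon)\rceil$ and $a=32q^6$. Take $g=\lfloor K/(qL)\rfloor$ and $R=\lfloor(n/K)^{1/L}\rfloor$. Since $L\le5/\eta$, the hypotheses give
$$g\ge1,\qquad\frac K{2q}\le m\le\frac Kq,\qquad R\ge\frac12(n/K)^{\eta/5}\ge\frac{16q^6}{\eta^2},\qquad mR^L<n.$$
So Definition 6 applies, and both mixtures have at most $K$ types. Define a choice model by
$$C^\sigma_S=\begin{cases}M^0_S&\text{if }|M^\sigma_S-M^0_S|_{\mathrm{tv}}\le\eta,\\ M^\sigma_S&\text{otherwise.}\end{cases}$$
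Both $C^\sigma$ and $M^0$ are $(K,\eta)$-light. By Lemma 8 and Markov's inequality, $\mathrm{dist}(M^\sigma,M^0)>2\epsilon$ with probability at least $9/10$. Since $\eta\le2\epsilon$, in that case we also have $\mathrm{dist}(C^\sigma,M^0)>2\epsilon$.

Consider a learner that makes at most $Q$ queries. Run it on $M^0$ and on $C^\sigma$, with the same randomness for the learner and for the answers. The first run is independent of $\sigma$. The two runs coincide unless the first one queries a slate on which the models differ. By Lemma 7, this has probability at most $Q\exp(-\eta^2mR/(8q^4))$.

Both runs succeed with probability at least $1/3$. If they succeed and coincide, then $\mathrm{dist}(C^\sigma,M^0)\le2\epsilon$. Consequently,
$$Q\exp\Big(-\frac{\eta^2mR}{8q^4}\Big)\ge\frac13-\frac1{10}>\frac15.$$
The claim follows from the bounds on $m$ and $R$. □

Theorems 1 and 9 together locate the thresholds.

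**Corollary 10.** *Fix $0<\epsilon<1/2$, and let $c$ and $a$ be as in Theorems 1 and 9. The following statements concern $\epsilon$-learning as $n\to\infty$.*

*(i) Fix $0<\eta\le c\epsilon^4$. If $K\le c\epsilon^4/\eta$, then $(K,\eta)$-light models can be learned in quasi-polynomial time. If $a/\eta\le K\le n^{o(1)}$, they require $\exp(n^{\eta/5-o(1)})$ queries and can be learned in time $\exp(n^{O(\eta/\epsilon^4)})$.*

*(ii) Let $\log n\le K\le\mathrm{polylog}\,n$ and $\eta=\eta(n)\le\epsilon$. If $\eta=O(\log\log n/\log n)$, then $(K,\eta)$-light models can be learned in quasi-polynomial time. Otherwise, quasi-polynomially many queries do not suffice.*

*(iii) Fix $0<\eta\le\epsilon$. Choice models within distance $\eta$ of a RUM require $2^{\Omega(n)}$ queries.*

*Proof.* Part (i) and the upper bound in (ii) follow by substitution. For the lower bound in (ii), write $\eta=z\log\log n/\log n$ and pass to a subsequence on which $z\to\infty$. There $\eta K\to\infty$ and $\eta^2(n/K)^{\eta/5}\ge(\log n)^{z/10-2}$, so Theorem 9 applies. For (iii), apply Theorem 9 with $K=\lfloor c'n\rfloor$, where $c'=c'(\eta,\epsilon)>0$ is small enough. □

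## 5. The Case of Continuous Mixtures

A *mixed logit* is a distribution over weight functions $w:[n]\to(0,\infty)$, with $M_S(E)=\mathrm E[w(E)/w(S)]$. In applications this distribution is often continuous. In this section we show that many such models are light enough for Theorem 1.

Say that a mixed logit has *leakage* at most $\kappa$ if, for each slate $S$, there are numbers $(m_i)_{i\in S}$ with sum at most $\kappa$ such that $w(i)/w(S)\le m_i$ almost surely. A mixture of $K$ MNLs has leakage at most $K$: take $m_i=\sum_\theta w_\theta(i)/w_\theta(S)$. The next result is an approximate converse.

**Theorem 11.** *Let $0<\eta<1$. A mixed logit of leakage at most $\kappa$ is within distance $\eta$ of a uniform mixture of $O(\kappa\,\eta^{-4}\log n)$ MNLs.*

*Proof.* Fix a slate $S$ and $E\subseteq S$. We may assume that $m_i\le1$. Rounding up, we may also assume that $m_i\in\{1/n,2/n,\dots,1\}$ and $m=\sum_im_i\le2\kappa$.

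Sample $s=\lceil32\kappa/\eta^2\rceil$ items independently, choosing $i$ with probability $m_i/m$. Let $X_E$ be the sum of $m\,w(i)/(s\,m_i)$ over the samples that lie in $E$, and define $X_{S\setminus E}$ in the same way. For almost every fixed $w$, these are unbiased estimates of $w(E)$ and $w(S\setminus E)$. Their variances sum to at most
$$\frac ms\sum_{i\in S}\frac{w(i)^2}{m_i}\le\frac{2\kappa}s\,w(S)^2.$$
By (1), the ratio $X_E/(X_E+X_{S\setminus E})$ estimates $w(E)/w(S)$ with expected error at most $\sqrt{2\kappa/s}\le\eta/4$.

As a function of $w$, this ratio is determined by the sampled items, their values $m_i$, and their membership in $E$. It therefore belongs to a fixed family $\mathcal F$ of at most $(2n^2)^s$ functions with values in $[0,1]$.

Now sample $w_1,\dots,w_t$ independently from the mixed logit, and let $M'$ be their uniform mixture. For each $E\subseteq S$, some member of $\mathcal F$ approximates $w\mapsto w(E)/w(S)$ with average error at most $\eta/4$ on these $t$ points. Symmetrization and the maximal inequality give
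$$\mathrm E\,\mathrm{dist}(M,M')\le2\Big(\frac\eta4+\sqrt{\frac{2\ln(2|\mathcal F|)}t}\Big).$$
This is at most $\eta$ for some $t=O(s\,\eta^{-2}\log n)$. □

We apply this to a nonparametric family. Consider a mixed logit with positive weights
$$w(i)=e^{\xi_i}\sum_{j=1}^d\zeta_j\,b_j(i),\tag{10}$$
where the functions $b_j\ge0$ are fixed and unknown. The *random effects* $\xi_i\in\mathbb R$ and the coefficients $\zeta_j\ge0$ have an arbitrary joint distribution. For $d=1$ this is the usual mixed logit with utilities $\ln b_1(i)+\xi_i$. Larger $d$ allows latent classes, or nests with unbounded random shifts.

**Corollary 12.** *Let $0<\epsilon<1$, and let $d$ and $\Gamma$ be given. Consider the mixed logits of the form (10) with $\mathrm E\,e^{3|\xi_i|}\le\Gamma$ for every $i$. They can be $\epsilon$-learned with two rounds of queries, in time*
$$\exp\big((d\,\Gamma\epsilon^{-1}\log n)^{O(1)}\big).$$
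*The same holds for all choice models within distance $c\epsilon^4/(2\log_2n)$ of such a mixed logit.*

*Proof.* Let $\eta=c\epsilon^4/\log_2n$ and $e^B=4d\Gamma/\eta$. Clip each $\xi_i$ to $[-B,B]$, obtaining $\xi_i'$ and weights $w'$. Fix a slate $S$. For each $j$ with $b_j(S)>0$, let $\pi_j(i)=b_j(i)/b_j(S)$; the sums below range over these $j$. Then
$$\frac{w'(i)}{w'(S)}\le e^{2B}\sum_j\pi_j(i),$$
so the clipped model has leakage at most $de^{2B}$.

The total variation distance between the winner distributions of $w$ and $w'$ on $S$ is at most
$$\frac{\sum_{i\in S}|w(i)-w'(i)|}{w(S)}\le\sum_j\frac{\sum_{i\in S}\pi_j(i)\,|e^{\xi_i}-e^{\xi_i'}|}{\sum_{i\in S}\pi_j(i)\,e^{\xi_i}}\le\sum_j\sum_{i,i'\in S}\pi_j(i)\pi_j(i')\,e^{2|\xi_i|-B}e^{|\xi_{i'}|}.$$
The last step uses $|e^{\xi_i}-e^{\xi_i'}|\le e^{2|\xi_i|-B}$ in the numerator and Jensen's inequality in the denominator. By Hölder's inequality, the expectation of the right side is at most $d\,\Gamma e^{-B}=\eta/4$.

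Apply Theorem 11 to the clipped model, with error $\eta/4$. Every model in the statement is then $(K,\eta)$-light, with $K=(d\Gamma/\eta)^{O(1)}\log n$. Theorem 1 applies with $\rho\le2$. □

If each $\xi_i$ is a centered normal variable of variance at most $V$, we can take $\Gamma=2e^{9V/2}$. For fixed $d$ and $\epsilon$, the running time is thus quasi-polynomial when $V=O(\log\log n)$, and $\exp(n^{o(1)})$ when $V=o(\log n)$.

In this application the number of components grows faster than $1/\eta$. The argument therefore depends on the fact that Theorem 1 tolerates an error of order $1/\log n$ however large $K$ is.

## 6. Related Work

Chierichetti et al. (2021) determined the size of approximate RUM representations up to logarithmic factors. We use their distance, and Theorem 11 refines their sampling argument for models of small leakage.

Mixtures of MNLs have been learned under structural assumptions (Oh & Shah, 2014), and in the case of two components (Chierichetti et al., 2018; Tang, 2020). These works aim to recover the parameters of a correctly specified model. The closest works on predicting all slates are those of Chierichetti et al. (2024; 2026). The former shows that slates of size about $\sqrt n$ are necessary and sufficient for general RUMs. The latter learns a single MNL to constant error with $\Theta(n\log n)$ queries. We are not aware of earlier bounds for predicting all slates of an approximate MNL mixture.

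Several of our tools are classical. The identity in Lemma 3 is a form of the two-sample Cramér–von Mises statistic; see Lehmann (1951) for its expression through comparison probabilities. Enumerating short samples to turn a polynomial condition into a linear program, and then rounding, follows Arora et al. (1999). The estimator in Theorem 11 is sensitivity sampling (Langberg & Schulman, 2010). The logarithm of our leakage parameter is the maximal leakage (Issa et al., 2020) from the user's type to the choice, maximized over slates.

Hiding a random set behind a small error is a standard lower bound method for set functions (Feige et al., 2011; Horel & Singer, 2016). Exponential costs of misspecification also arise in reinforcement learning (Du et al., 2020). What Section 4 adds is the use of many weight levels, which makes the method work with only $O(1/\eta)$ types.

## 7. Conclusions

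We studied when an approximate light representation makes a choice model learnable. For a fixed target error below $1/2$ and a small fixed misspecification $\eta$, mixtures of up to order $1/\eta$ MNLs can be learned in quasi-polynomial time. A constant factor more components raises the cost to $\exp(n^{\Theta(\eta)})$. The same algorithm learns mixed logits with bounded third exponential moments, with no parametric assumption on the mixing distribution.

Several questions remain. The exponents in Theorem 1 are large, and we do not know whether polynomial time is possible for fixed $K$ and $\eta$ below the threshold. It would also be useful to output a mixture, rather than a predictor, within the same time bound. Finally, our results do not determine the query complexity of learning a general RUM when users are exactly rational.

## References

Arora, S., Karger, D., and Karpinski, M. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 58(1):193–210, 1999.

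Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Chierichetti, F., Kumar, R., and Tomkins, A. Learning a mixture of two multinomial logits. In *ICML*, pp. 961–969, 2018.

Chierichetti, F., Kumar, R., and Tomkins, A. Light RUMs. In *ICML*, 2021.

Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., and Tomkins, A. Tight bounds for learning RUMs from small slates. In *NeurIPS*, 2024.

Chierichetti, F., Giacchini, M., Kumar, R., Lattanzi, S., Panconesi, A., Tani, E., and Tomkins, A. Learning multinomial logits in $O(n\log n)$ time. *arXiv*, 2601.04423, 2026.

Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

Feige, U., Mirrokni, V. S., and Vondrák, J. Maximizing non-monotone submodular functions. *SICOMP*, 40(4):1133–1153, 2011.

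Horel, T. and Singer, Y. Maximization of approximately submodular functions. In *NIPS*, 2016.

Issa, I., Wagner, A. B., and Kamath, S. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 66(3):1625–1657, 2020.

Langberg, M. and Schulman, L. J. Universal $\epsilon$-approximators for integrals. In *SODA*, pp. 598–607, 2010.

Lehmann, E. L. Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.*, 22(2):165–179, 1951.

McFadden, D. and Train, K. Mixed MNL models for discrete response. *J. Applied Econometrics*, 15(5):447–470, 2000.

Oh, S. and Shah, D. Learning mixed multinomial logit model from ordinal data. In *NIPS*, pp. 595–603, 2014.

Tang, W. Learning an arbitrary mixture of two multinomial logits. *arXiv*, 2007.00204, 2020.
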